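\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{Message passing without a band limit: \\ synchronization over compact Lie groups at the statistical threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

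\begin{document}
\maketitle

\begin{abstract}
In Gaussian synchronization one observes the ratios of $n$ unknown group elements through several noisy frequency channels. With finitely many channels of equal strength, approximate message passing (AMP) is expected to fall further behind the optimal estimator as channels are added. We ask what happens when every frequency is observed. Over any compact connected Lie group, the critical decay of the signal-to-noise ratios is $\lambda_\rho^2\sim c/N_\rho$, where $N_\rho$ counts the Fourier coefficients up to frequency $\rho$. If $c>4$, the data determine the ratios exactly, for every $n\ge2$. If $c<4$, the error of every estimator stays bounded away from zero as $n\to\infty$. We then prove that this threshold has no statistical-to-computational gap. For every $c>4$, provided a fixed finite set of frequencies is strong enough, AMP run on the frequencies below $\Omega$ reaches the optimal resolution $O(1/\Omega)$ in $O(\log\Omega)$ iterations, in the large $n$ limit. The reason is a decoding front that travels from low to high frequencies, which a dilation identity prevents from stopping when $c>4$. As a consequence, AMP attains the Shannon limit on the signal power needed for a given resolution.
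\end{abstract}

\section{Introduction}

A synchronization problem asks for group elements $g_1,\dots,g_n$, given noisy information about the ratios $g_ug_v^{-1}$. Such problems arise when one aligns images, clocks or copies of a molecule, and the group is usually continuous, for example $U(1)$ or $SO(3)$. The information about a pair is a likelihood function on the group, and Fourier analysis splits it into frequencies. Perry, Wein, Bandeira and Moitra \cite{PWBM18} gave an approximate message passing (AMP) algorithm that combines any finite list of frequencies. They analyzed it heuristically in a Gaussian model where frequency $\rho$ has signal-to-noise ratio $\lambda_\rho$.

For a finite list, the picture is discouraging. The analysis in \cite{PWBM18} predicts that AMP does nothing until some $\lambda_\rho$ exceeds $1$, while exhaustive search succeeds earlier once there are three frequencies over $U(1)$, or two over $SO(3)$. For a group of large finite order $L$ with equally strong frequencies, exhaustive search detects the signal when $\lambda^2>4\log L/(L-1)$, and this is tight up to a factor of about two \cite{PWBM16}. Later work supports this picture. Yang, Wee and Fan \cite{YWF24} proved the replica formula for any fixed list of frequencies. Kireeva, Bandeira and Kunisky \cite{KBK24} proved low-degree lower bounds when all $\lambda_\rho\le1$, and Li \cite{Li26} extended the evidence for hardness to $n^{o(1)}$ frequencies on the circle. Efficient methods do benefit from extra frequencies \cite{PWBM18,GZ19}, but we know of no earlier proof that one of them reaches a sharp statistical limit as the number of frequencies grows.

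The finiteness of the list is an assumption of convenience. It enters \cite{PWBM18} as a band limit, imposed so that a belief about a group element can be stored in finite space. In this paper we ask what the band limit leaves out. If every frequency is observed, with $\lambda_\rho\to0$, how finely can the group elements be resolved? And can an efficient algorithm use a tail of frequencies that all lie far below $\lambda=1$?

We answer both questions for every compact connected Lie group. Over $U(1)$ the critical spectrum is $\lambda_k^2\sim2/k$, and over $SO(3)$ it is $\lambda_k^2\sim3/k^3$. With any larger constant, the continuous unknowns can be recovered with no error at all, and the constant does not depend on $n$. With any smaller constant, consistent estimation is impossible, however strong the first few frequencies are (Theorem~\ref{thm:stat}). Our main result is that AMP has the same critical constant (Theorem~\ref{thm:amp}). It needs a \emph{seed}, which for $U(1)$ and $SO(3)$ means that the first frequency is sufficiently strong. From there it works through the weak frequencies at a constant number of iterations per octave.

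This behavior is an instance of \emph{threshold saturation}, known from spatially coupled codes \cite{KRU13,YJNP14} and from seeded compressed sensing \cite{KMSSZ12,DJM13}. Power allocation has a similar effect in sparse superposition codes \cite{JB14,RGV17}. In those settings a designer arranges the unknowns in a chain, and a decoding front moves along it. Here all vertices are alike, and the chain is supplied by the scales of the group itself. We borrow from that literature the idea of ruling out a stalled front by translating it, which for us means dilating it. Two difficulties are new: the frequencies interact through a nonlinear and nonlocal operator, and a compact group has no dilations.

Our other debts are as follows. The posterior of a single vertex is a Gaussian multiplicative chaos \cite{Kah85}, whose connection with Gaussian location problems appears in \cite{Sha16}; see \cite{ACHZ08} for an analogue on trees. Lemma~\ref{lem:step} uses the fractional moment method familiar from that subject. The passage from one vertex to $n$ vertices uses a concavity theorem of Payar\'o and Palomar \cite{PP09}. The scaling limit in Section~\ref{sec:front} is a limiting likelihood ratio field in the manner of \cite{IH81}.

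Our algorithmic result has two limitations. The seed strength comes from a compactness argument and is not explicit. Also, the bandwidth is held fixed as $n\to\infty$, so AMP is shown to reach any prescribed accuracy, but not an accuracy polynomially small in $n$.

Section~\ref{sec:intuition} explains the threshold informally over $U(1)$. Section~\ref{sec:general} gives the model, the algorithm and the theorems. Section~\ref{sec:scalar} studies the estimation of one group element, and Section~\ref{sec:stat} deduces the statistical threshold. Section~\ref{sec:front} shows that the front in state evolution advances, and Section~\ref{sec:correct} shows that the algorithm follows state evolution. Section~\ref{sec:gaps} treats the Shannon limit, and a totally disconnected group for which the gap appears to persist.

\section{Intuition: $U(1)$ synchronization with a harmonic spectrum}\label{sec:intuition}

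This section is heuristic, and nothing later depends on it. Let $x\in U(1)^n$, and suppose that for every $k\ge1$ we observe
$$M_k=\frac{\lambda_k}{n}x^k(x^k)^*+\frac1{\sqrt n}W_k,\qquad \lambda_k^2=\frac{\kappa}{k},$$
where $x^k$ is the entrywise power and the $W_k$ are independent GUE matrices.

\paragraph{Counting information.} An entry of $M_k$ carries at most $\lambda_k^2/n$ nats. The frequencies up to $\Omega$ therefore carry at most about $\frac{n-1}{2}\kappa\log\Omega$ nats. Locating $n-1$ relative angles to within $1/\Omega$ takes $(n-1)\log\Omega$ nats. This suggests a threshold at $\kappa=2$ for every $n$. If all angles but one were known, the last would have its edges to itself, and for large $n$ it would need only $\kappa>1$.

\paragraph{A front in frequency.} According to state evolution, AMP supplies each vertex with observations $\sqrt{\gamma_k}\,x_u^k+\text{noise}$. The update is $\gamma_k\leftarrow\lambda_k^2a_k$, where $a_k\in[0,1]$ is the correlation with which $x_u^k$ can be estimated from all these observations together. If the angles are known to within about $1/\sigma$, then $a_k\approx1$ for $k\ll\sigma$ and $a_k\approx0$ for $k\gg\sigma$. Thus the state is a front located at frequency $\sigma$. The frequencies far beyond it are useless, and the question is whether those near it can push it forward.

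\paragraph{Why the front cannot stop.} Write $\gamma_k=w(k)/k$ and treat $k$ as continuous. Replacing $w(k)$ by $w(e^{-\eps}k)$ shrinks the posterior by the factor $e^{-\eps}$, so it adds $\eps$ nats of information. On the other hand, the derivative of the information in $\gamma_k$ is the mean squared error $1-a_k$. Comparing the two gives the \emph{dilation identity}
$$\int(1-a)\,(-\mathrm{d}w)=1.$$
At a fixed point we have $w=\kappa a$. The left side is then $\kappa\int_0^1(1-a)\dee a=\kappa/2$, whatever the shape of the front. So a front can stand still only at $\kappa=2$, the value found by counting information.

\section{AMP over compact Lie groups}\label{sec:general}

\subsection{Representation theory preliminaries}

Let $G$ be a compact connected Lie group of dimension $D\ge1$, with a bi-invariant Riemannian metric of diameter $1$. Write $|g|=\dist(g,\id)$. Integrals over $G$ use Haar probability measure, which gives mass of order $r^D$ to a ball of radius $r\le1$. We write $\log_+=\max(\log,0)$ and $\langle A,B\rangle=\Tr(AB^*)$. Constants may always depend on $G$ and its metric.

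An irreducible unitary representation $\rho$ has a dimension $d_\rho$ and a character $\chi_\rho$. Its entries are eigenfunctions of $-\nabla^2$ with a common eigenvalue $\omega_\rho^2$. We call the nontrivial irreducibles \emph{frequencies}, and put
$$N_\rho=\sum_{\rho':\ \omega_{\rho'}\le\omega_\rho}d_{\rho'}^2 .$$
Weyl's law says that $N_\rho\sim\beta\omega_\rho^D$ for a constant $\beta>0$. For the $k$th frequency, $N_k=2k+1$ over $U(1)$ and $N_k\sim4k^3/3$ over $SO(3)$.

For an orthonormal basis $(x_i)$ of the Lie algebra we have $-\sum_i\mathrm{d}\rho(x_i)^2=\omega_\rho^2I$, so $\|\mathrm{d}\rho(x)\|\le\omega_\rho|x|$. Hence $\chi_\rho/d_\rho$ is $\omega_\rho$-Lipschitz, and
\begin{equation}\label{eq:quad}
1-\operatorname{Re}\chi_\rho(g)/d_\rho\le\tfrac12\omega_\rho^2|g|^2 .
\end{equation}
Integrating over $G$ shows that $\omega_\rho>1$ for every frequency.

\subsection{Gaussian observation model}\label{sec:model}

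We use the model of \cite{PWBM16,PWBM18} with the band limit removed. Fix numbers $\lambda_\rho=\lambda_{\bar\rho}\ge0$. Draw $g_1,\dots,g_n$ independently from Haar measure. For all $u<v$ and all frequencies $\rho$, observe
$$M^\rho_{uv}=\frac{\lambda_\rho}{n}\rho(g_ug_v^{-1})+\frac1{\sqrt{nd_\rho}}W^\rho_{uv}.$$
The noise $W^\rho_{uv}$ is a real, complex or block-quaternion Gaussian matrix according to the type of $\rho$, and its entries have mean square $1$. The noise matrices are independent, except that conjugate representations of complex type receive conjugate noise.

The corresponding \emph{scalar problem} has one Haar distributed unknown $g$. A \emph{channel} is a finitely supported family $\gamma_\rho=\gamma_{\bar\rho}\ge0$. Its output is $y_\rho=\sqrt{\gamma_\rho}\,\rho(g)+z_\rho$, with noise as above. Thus the pair $u,v$ observes $g_ug_v^{-1}$ at strength $d_\rho\lambda_\rho^2/n$. Put
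$$K_\gamma=\sum_\rho\gamma_\rho\chi_\rho,\qquad V_\gamma=K_\gamma(\id)-K_\gamma\ge0 .$$
In real coordinates where the noise is standard, the signals of $g$ and $g'$ have inner product $K_\gamma(g^{-1}g')$, for each of the three types. Two Gaussian experiments with the same inner products are equivalent. Indeed, one is simulated from the other by a linear isometry between the spans of the signals, with fresh noise in the orthogonal directions.

Let $g'$ be a sample from the posterior, and call $\Delta_\gamma=g^{-1}g'$ the \emph{error}. Define
\begin{equation}\label{eq:a}
a_\rho(\gamma)=\frac1{d_\rho}\EE\,\chi_\rho(\Delta_\gamma)=\frac1{d_\rho}\EE\,\big\|\EE[\rho(g)\mid y]\big\|_F^2\in[0,1].
\end{equation}
The law of $\Delta_\gamma$ is invariant under conjugation, so $\EE\rho(\Delta_\gamma)=a_\rho(\gamma)I$ by Schur's lemma.

\subsection{AMP algorithm}

Fix a faithful real orthogonal representation $\phi_0$ of dimension $m_0$, with no trivial summand. The \emph{seed} is the set $S$ of its complex irreducible constituents. For $U(1)$ and $SO(3)$ we may take the standard representation. Let $\Phi_0$ be the $nm_0\times m_0$ matrix obtained by stacking the $\phi_0(g_u)$. Suppose that $\lambda_\rho\ge\ell m_0$ on $S$, for some $\ell>1$. By adding noise and using the equivalence above, we can convert the seed data into
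$$A_0=\frac\ell n\Phi_0\Phi_0^\top+\frac1{\sqrt{nm_0}}W_0,$$
where $W_0$ is a GOE matrix with off-diagonal variance $1$. (The diagonal blocks do not depend on the $g_u$ and can be simulated.) Put $\tau=m_0(\ell^2-1)$, and let $\gamma^0$ be the channel with $K_{\gamma^0}=\tau\Tr\phi_0$.

Given a bandwidth $\Omega$, let $\cP$ consist of the frequencies $\rho\notin S$ with $\omega_\rho\le\Omega$. Let $\phi$ be the direct sum of the corresponding real irreducible representations, and let $m$ be its dimension. There is a diagonal matrix $L\ge0$, scalar on each summand, with $\Tr(L^2\phi)=\sum_{\rho\in\cP}d_\rho\lambda_\rho^2\chi_\rho$. We convert the data on $\cP$ into
$$A=\frac1n\Phi L\Phi^\top+\frac1{\sqrt n}W,$$
where $\Phi$ stacks the $\phi(g_u)$ and $W$ is an independent GOE matrix. The state evolution of \cite{PWBM18}, with the seed as side information, is
\begin{equation}\label{eq:se}
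\gamma^{t+1}_\rho=\gamma^0_\rho+d_\rho\lambda_\rho^2\,a_\rho(\gamma^t)\,\one\{\rho\in\cP\}.
\end{equation}
Set $Q_t=\EE\phi(\Delta_{\gamma^t})$. This matrix is also scalar on each summand.

For $B\in\RR^{m\times m}$ and $Y\in\RR^{m_0\times m_0}$, let $p_{B,Y}$ be the probability measure on $G$ with density proportional to $\exp(\langle B,L\phi(g)\rangle+\sqrt\tau\langle Y,\phi_0(g)\rangle)$. Put
$$\cF(B,Y)=\int\phi\dee p_{B,Y},\qquad \cL(Y)=\log\int\exp\big(\sqrt\tau\langle Y,\phi_0(g)\rangle\big)\dee g .$$
A subscript $u$ denotes the square block belonging to vertex $u$.

\begin{algorithm}[Seeded AMP]\label{alg}\
\begin{itemize}
\item Let the columns of $\Psi/\sqrt n$ be a random orthonormal basis for the span of the top $m_0$ eigenvectors of $A_0$. Set $Y=\ell\sqrt{m_0}\,\Psi\hat O^\top$, where $\hat O$ is chosen from a $1/n$-net of $O(m_0)$ to maximize $\sum_u\cL(Y_u)$.
\item Start from $B^0=F^{-1}=0$, and for $0\le t<T$ set
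$$F^t_u=\cF(B^t_u,Y_u),\qquad B^{t+1}=AF^t-F^{t-1}L(I-Q_t).$$
\item For each $u$, return a sample $\hat g_u$ from $p_{B^T_u,Y_u}$.
\end{itemize}
\end{algorithm}

The middle step is the iteration of \cite{PWBM18} in real coordinates, with a node potential and with the Onsager coefficient replaced by its limit. For fixed $\Omega$ and $T$ the running time is polynomial in $n$. We treat integrals over $G$ as exact; the argument of Section~\ref{sec:correct} tolerates quadrature errors of size $o(1)$.

\subsection{Main results}

Limits in $\rho$ are taken as $\omega_\rho\to\infty$.

\begin{theorem}[Statistical threshold]\label{thm:stat}\
\begin{enumerate}[(i)]
\item If $\liminf N_\rho\lambda_\rho^2>4$, then for every $n\ge2$ the data determine all the ratios $g_ug_v^{-1}$ almost surely.
\item If $\limsup N_\rho\lambda_\rho^2<4$, there is a constant $C$ such that for every $n\ge2$, every estimator $\hat h$ and every $0<\delta<1/2$,
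$$\Pr\big(\dist(\hat h,g_1g_2^{-1})\le\delta\big)\le\frac{C}{\sqrt{\log(1/(2\delta))}}.$$
\item Suppose that $\sup N_\rho\lambda_\rho^2<\infty$ and that $\hat h$ uses only frequencies with $\omega_\rho\le\Omega$, where $\Omega\ge1$. Then the same bound holds for $\Pr(\dist(\hat h,g_1g_2^{-1})\le\delta/\Omega)$, with $C$ independent of $n$ and $\Omega$.
\end{enumerate}
\end{theorem}

We measure accuracy at resolution $1/\Omega$ by
$$\loss_\Omega(\hat g,g)=\min_{h\in G}\frac1n\sum_u\log_+\big(\Omega\dist(\hat g_u,g_uh)\big).$$
If the loss is at most $C$, then for each $r>1$ all but a fraction $C/\log r$ of the vertices are within $r/\Omega$ of the truth.

\begin{theorem}[AMP attains the threshold]\label{thm:amp}
Fix $\phi_0$, and fix $(\lambda_\rho)_{\rho\notin S}$ with $\liminf N_\rho\lambda_\rho^2>4$. There are constants $\ell$ and $C$ with the following property. If $\lambda_\rho\ge\ell m_0$ on $S$, then for every $\Omega\ge2$, Algorithm~\ref{alg} with $T=\lceil C\log\Omega\rceil$ satisfies
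$$\limsup_{n\to\infty}\EE\loss_\Omega(\hat g,g)\le C .$$
\end{theorem}

One seed strength serves for all $\Omega$. The hypothesis of Theorem~\ref{thm:stat}(ii) is unaffected by the seed, so the constant $4$ cannot be lowered for any algorithm or any seed strength. When $N_\rho\lambda_\rho^2$ is bounded, part (iii) shows that the resolution is also optimal. Some condition on the first frequencies appears to be necessary: the tail condition allows every $\lambda_\rho$ to be below $1$, which is the conjecturally hard regime of \cite{KBK24,Li26}.

\section{The scalar problem}\label{sec:scalar}

Given the true element $g$, the posterior density of $h=g^{-1}g'$ is proportional to $\exp(X(h)-V_\gamma(h))$. Here $X$ is a centered Gaussian field with covariance $K_\gamma(h^{-1}h')$. The mutual information between $g$ and $y$ is
\begin{equation}\label{eq:info}
I(\gamma)=-\EE\log\int\exp\big(X(h)-V_\gamma(h)\big)\dee h .
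\end{equation}

We use two standard facts. The first is \emph{monotonicity}. Formula \eqref{eq:a} holds for any observation of $g$, and by Jensen's inequality its right side increases when more is observed. So for each channel $\eta$, more information increases $\EE K_\eta(\Delta)$ and decreases $\EE V_\eta(\Delta)$. In particular $a_\rho(\gamma)$ is nondecreasing in $\gamma$.

The second is \emph{concavity}. Suppose a bounded random vector $x$ is observed through $\sqrt{s_i}\,x_i+z_i$ with independent standard Gaussian $z_i$. Then the mutual information is concave in $(s_i)$ \cite{PP09}, and its derivative in $s_i$ is half the minimum mean squared error of $x_i$ \cite{GSV05}. (The Hessian is $-\frac12$ times the expected entrywise square of the posterior covariance.) Extending $V$ linearly in $\gamma$, we obtain
\begin{equation}\label{eq:tangent}
I(\gamma')\le I(\gamma)+\tfrac12\EE V_{\gamma'-\gamma}(\Delta_\gamma).
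\end{equation}
Since $0\le a_\rho\le1$, we also have, for any channels $\gamma$ and $\eta$,
\begin{equation}\label{eq:lip}
0\le I(\gamma+\eta)-I(\gamma)\le\tfrac12K_\eta(\id).
\end{equation}

\subsection{Profiles}

A \emph{profile} is a compactly supported function $w:[1,\infty)\to[0,\infty)$ of bounded variation. We write $\|w\|$ for its supremum plus its total variation. It defines the channel
$$\gamma[w]_\rho=\frac{2d_\rho\,w(\omega_\rho)}{\beta\,\omega_\rho^D}.$$
With this normalization, $N_\rho\lambda_\rho^2\to c$ says that $d_\rho\lambda_\rho^2$ has asymptotic profile $c/2$.

Let $j(r)$ be the average of $\cos(rx_1)$ over the unit sphere of $\RR^D$. Then $|j|\le1$ and $1-j(r)\le r^2/2$. The integrals of $j(r)/r$ over subintervals of $[1,\infty)$ are uniformly bounded, because $j=\cos$ for $D=1$ and $j(r)=O(r^{-1/2})$ for $D\ge2$. The following consequence of Weyl's law is proved in Appendix~\ref{app:kernel}.

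\begin{lemma}\label{lem:kernel}
Uniformly in $g\in G$ and in the profile $w$:
\begin{enumerate}[(a)]
\item $K_{\gamma[w]}(g)=2D\int_1^{1/|g|}w(\omega)\frac{\mathrm{d}\omega}\omega+O(\|w\|)$;
\item $V_{\gamma[w]}(g)\le C\|w\|\sigma^2|g|^2$ if $w$ vanishes beyond $\sigma$;
\item $V_{\gamma[w]}(g)=2D\int_1^\infty w(\omega)\big(1-j(\omega|g|)\big)\frac{\mathrm{d}\omega}\omega+O(\|w\|\,|g|^{2/3})$.
\end{enumerate}
\end{lemma}

\subsection{The resolution of a channel}

The critical height of a profile is $1$. We show that if a profile crosses this height at frequency $\sigma$, then the error has size about $1/\sigma$.

\begin{lemma}\label{lem:step}
Fix $0\le b_-<1<b_+$. For $1\le\sigma\le\Omega$, let $w=b_+\one_{[1,\sigma]}+b_-\one_{(\sigma,\Omega]}$. Uniformly in $\sigma$ and $\Omega$,
$$I(\gamma[w])=D\log\sigma+Db_-\log(\Omega/\sigma)+O(1).$$
\end{lemma}

\begin{proof}
By \eqref{eq:lip} and Lemma~\ref{lem:kernel}(a), it suffices to prove the upper bound when $b_-=0$. Restrict the integral in \eqref{eq:info} to $|h|\le1/\sigma$, where $V=O(1)$. Jensen's inequality then gives $I\le D\log\sigma+O(1)$.

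For the lower bound, write $K=K_{\gamma[w]}$ and $\nu=K(\id)$. Then $I=\nu/2-\EE\log Z$, where $Z=\int\exp(X+K-\nu/2)$. Put $i_{\max}=\lfloor\log\Omega\rfloor$. Partition $G$ into the shells $G_i=\{e^{-i-1}<|h|\le e^{-i}\}$ for $0\le i<i_{\max}$ and the ball $G_{i_{\max}}=\{|h|\le e^{-i_{\max}}\}$. Let $Z_i$ be the contribution of $G_i$ to $Z$. Let $\xi_i$ be the part of $X(\id)$ that comes from frequencies with $\omega_\rho\le e^i$, and let $\nu_i$ be its variance.

For $h\in G_i$, Lemma~\ref{lem:kernel}(a) shows that both $K(h)$ and $\EE[X(h)\xi_i]$ equal $\nu_i+O(1)$. Therefore
$$\EE[Z_ie^{-\xi_i}]=\int_{G_i}\exp\big(K(h)-\EE[X(h)\xi_i]+\nu_i/2\big)\dee h\le Ce^{\nu_i/2-Di}.$$
Put $k=\lfloor\log\sigma\rfloor$ and $\eps=\min(b_+-1,1-b_-)$. The same lemma gives
$$\nu_i/2-Di\le\nu_k/2-Dk-\eps D|i-k|+O(1),\qquad|\nu_i-\nu_k|\le2Db_+|i-k|+O(1).$$
The variable $\xi_i-\xi_k$ has variance $|\nu_i-\nu_k|$. For $0<s\le1/2$, the Cauchy--Schwarz and Jensen inequalities give
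$$\EE(Z_ie^{-\xi_k})^s\le\big(\EE[Z_ie^{-\xi_i}]\big)^se^{s^2|\nu_i-\nu_k|}\le Ce^{s(\nu_k/2-Dk)}e^{-sD(\eps-2sb_+)|i-k|}.$$
With $s=\eps/(4b_+)$ these bounds are summable in $i$. Since $\EE\xi_k=0$,
$$\EE\log Z=\EE\log(Ze^{-\xi_k})\le\frac1s\log\sum_i\EE(Z_ie^{-\xi_k})^s\le\nu_k/2-Dk+O(1).$$
Hence $I\ge Dk+(\nu-\nu_k)/2-O(1)$, which is the claimed bound.
\end{proof}

\begin{lemma}\label{lem:resolution}
Fix $0\le b_-<1<b_+$ and $\omega_0\ge1$. There is a constant $C$ such that for all $1\le\sigma\le\Omega$:
\begin{enumerate}[(a)]
\item if $\gamma\ge\gamma[b_+\one_{[\omega_0,\sigma]}]$, then $\EE\log_+(\sigma|\Delta_\gamma|)\le C$;
\item if $\gamma\le\gamma[b_+\one_{[1,\sigma]}+b_-\one_{(\sigma,\Omega]}]$, then $\EE\log_+\dfrac1{\sigma|\Delta_\gamma|}\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\eta=\gamma[\one_{[\omega_0,\sigma]}]$, and fix $b\in(1,b_+)$. By Lemma~\ref{lem:step}, both $I(b\eta)$ and $I(b_+\eta)$ equal $D\log\sigma+O(1)$; the frequencies below $\omega_0$ contribute $O(1)$ by \eqref{eq:lip}. Monotonicity and \eqref{eq:tangent} now give
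$$\EE V_\eta(\Delta_\gamma)\le\EE V_\eta(\Delta_{b_+\eta})\le C.$$
By Lemma~\ref{lem:kernel}(a), $V_\eta(g)=2D\log_+(\sigma|g|)+O(1)$.

(b) Let $\bar\gamma$ be the stated upper bound on $\gamma$, let $\eta=\gamma[\one_{(\sigma,\Omega]}]$, and fix $0<\eps<1-b_-$. Lemma~\ref{lem:step} gives $I(\bar\gamma+\eps\eta)-I(\bar\gamma)=\frac\eps2K_\eta(\id)+O(1)$. Monotonicity and \eqref{eq:tangent} now give
$$\EE K_\eta(\Delta_\gamma)\le\EE K_\eta(\Delta_{\bar\gamma})\le C.$$
Here $K_\eta(g)=2D\min\{\log_+\frac1{\sigma|g|},\log\frac\Omega\sigma\}+O(1)$. The hypothesis remains true when $\Omega$ increases, so we may let $\Omega\to\infty$.
\end{proof}

\section{The statistical threshold}\label{sec:stat}

Let $I_n(\gamma)$ be the mutual information between $(g_u)$ and the data when each pair is observed through the channel $\gamma/n$. The next inequality accounts for the factor of two between the one-vertex and $n$-vertex thresholds.

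\begin{lemma}\label{lem:star}
For every $n\ge2$ and every channel $\gamma$, we have $I_n(\gamma)\ge(n-1)I(\gamma/2)$.
\end{lemma}

\begin{proof}
Allow a separate channel on each pair. For a vertex $u$, consider the star that puts $\gamma/2$ on the pairs containing $u$ and zero on the others. The ratios along its edges are independent and Haar distributed, so its mutual information is $(n-1)I(\gamma/2)$. The average of the $n$ stars puts $\gamma/n$ on every pair. The claim follows from concavity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Put $\gamma_\rho=d_\rho\lambda_\rho^2\one\{\omega_\rho\le\Omega\}$. Let $\Delta^\Omega$ be the error of a posterior sample of $g_1g_2^{-1}$ given these frequencies, and let $\Delta^\infty$ be the error given all frequencies. The $\binom n2$ pairs are exchangeable, so concavity gives
\begin{equation}\label{eq:tangentn}
I_n(\gamma')\le I_n(\gamma)+\frac{n-1}4\EE V_{\gamma'-\gamma}(\Delta^\Omega),\qquad I_n(\gamma)\le\frac{n-1}4K_\gamma(\id).
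\end{equation}
The constants below do not depend on $n$ or $\Omega$.

(i) By adding noise we may assume that $N_\rho\lambda_\rho^2$ is bounded. There are $\eps>0$, $b>1$ and $\omega_0$ such that $(1-\eps)\gamma/2\ge\gamma[b\one_{[\omega_0,\Omega]}]$ for all $\Omega$. By Lemmas~\ref{lem:star} and~\ref{lem:step} and \eqref{eq:lip},
$$I_n((1-\eps)\gamma)\ge(n-1)(D\log\Omega-C).$$
For an upper bound, write $I_n(\gamma)$ as minus the expected logarithm of the integral, over $g'\in G^n$, of the likelihood ratio of $g'$ to the truth. By right invariance we may fix $g_1'=g_1$. Restrict the other coordinates to $\dist(g_u',g_u)\le1/\Omega$. On this set each pair contributes at least $-C/n$ to the expected log-likelihood ratio, by Lemma~\ref{lem:kernel}(a). Jensen's inequality gives
$$I_n(\gamma)\le(n-1)(D\log\Omega+C).$$
Now \eqref{eq:tangentn} and monotonicity yield $\EE V_\gamma(\Delta^\infty)\le\EE V_\gamma(\Delta^\Omega)\le C$. Hence $\EE\log_+(\Omega|\Delta^\infty|)\le C$ for every $\Omega$, and $\Delta^\infty=\id$ almost surely. The truth and the sample are conditionally independent draws from the posterior, so the posterior is a point mass.

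(ii) Let $\eta_\Omega=\gamma[\one_{[1,\Omega]}]$. There are $\eps>0$, $b<1$ and a fixed channel $\gamma^\circ$ such that $(\gamma+\eps\eta_\Omega)/2\le b\eta_\Omega+\gamma^\circ$ for all $\Omega$. By \eqref{eq:lip}, the deficit $\frac12K_\eta(\id)-I(\eta)$ is nondecreasing in $\eta$. It is $O(1)$ at $b\eta_\Omega+\gamma^\circ$, by Lemma~\ref{lem:step} with $\sigma=1$. So Lemma~\ref{lem:star} gives
$$I_n(\gamma+\eps\eta_\Omega)\ge\frac{n-1}4\big(K_\gamma(\id)+\eps K_{\eta_\Omega}(\id)-C\big).$$
Comparing with both parts of \eqref{eq:tangentn}, we find $\EE K_{\eta_\Omega}(\Delta^\Omega)\le C$. Each frequency contributes a nonnegative amount to this expectation, so $\EE K_{\eta_\sigma}(\Delta^\Omega)\le C$ for all $\sigma\le\Omega$. Let $\Omega\to\infty$, using martingale convergence in \eqref{eq:a}. Then let $\sigma\to\infty$, using Lemma~\ref{lem:kernel}(a). This gives $\EE\log(1/|\Delta^\infty|)\le C$.

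Let $\pi$ be the posterior mass of the ball of radius $\delta$ around $\hat h$. Then
$$(\EE\pi)^2\le\EE\pi^2\le\Pr(|\Delta^\infty|\le2\delta)\le C/\log(1/(2\delta)),$$
which is the claim.

(iii) Reveal $g_2,\dots,g_n$. Then $g_1$ is observed through the channel $(1-1/n)\gamma$, which is at most $\gamma[b_+\one_{[1,\Omega]}]$ for a constant $b_+$. Apply Lemma~\ref{lem:resolution}(b) with $\sigma=\Omega$, and finish as in (ii).
\end{proof}

\section{A travelling front in state evolution}\label{sec:front}

At high frequency the error is small, and on small scales the group resembles $\RR^D$. We first construct this limit, in which dilations are available. We then use it to show that the front advances.

\subsection{Scaling limit and the dilation identity}

Let $w:(0,\infty)\to[0,\infty)$ be bounded and nonincreasing, with $w(0+)>1$, and suppose it vanishes beyond some $R$. For $x\in\RR^D$ put
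$$U(x)=2D\int_0^Rw(\omega)\big(1-j(\omega|x|)\big)\frac{\mathrm{d}\omega}\omega .$$
This function is smooth and radial. Let $X$ be the smooth centered Gaussian field on $\RR^D$ with covariance $U(x)+U(y)-U(x-y)$.

\begin{lemma}\label{lem:limit}
The function $e^{X-U}$ is almost surely integrable. Let $\mu$ be the random probability measure with density proportional to it, let $\zeta_w$ have law $\EE\mu$, and put $a_w(\omega)=\EE\,j(\omega|\zeta_w|)$.
\begin{enumerate}[(a)]
\item Let $w_i$ be uniformly bounded nonincreasing functions that vanish beyond $R$ and converge to $w$ almost everywhere. Fix $\omega_0\ge1$, let $s_i\to\infty$, and put $\gamma_i=\gamma[w_i(\cdot/s_i)\one_{[\omega_0,\infty)}]$. Then $s_i|\Delta_{\gamma_i}|\to|\zeta_w|$ in law. Moreover, $a_{\rho_i}(\gamma_i)\to a_w(\omega)$ whenever $\omega_{\rho_i}/s_i\to\omega\in[0,\infty)$.
\item The function $a_w$ is continuous, nonnegative and nonincreasing.
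\item If $x^1,x^2$ are conditionally independent samples from $\mu$, then $x^1-x^2$ has the law of $\zeta_w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a sequence as in (a); the choice $w_i=w$ is always available. Use the coordinates $x\mapsto\exp(x/s_i)$ near the identity. On each ball $\BB_r\subset\RR^D$, the metric multiplied by $s_i$ converges smoothly to the Euclidean metric. The Haar density, divided by its value at $0$, converges to $1$.

By Lemma~\ref{lem:kernel}(c) and dominated convergence,
$$V_{\gamma_i}\big(\exp(-y/s_i)\exp(x/s_i)\big)\to U(x-y)$$
uniformly for $x,y\in\BB_r$. By Lemma~\ref{lem:kernel}(b), the left side is at most $C|x-y|^2$. Subtract from the Gaussian field of $\gamma_i$ its value at the identity. The resulting covariances converge to that of $X$, and Kolmogorov's criterion gives convergence in law in $C(\BB_r)$. Let $\mu^{(i)}$ be the posterior of the error in these coordinates. It follows that $\mu^{(i)}$ conditioned on $\BB_r$ converges in law to the probability measure $\mu_r\propto e^{X-U}\one_{\BB_r}$.

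Since $w(0+)>1$, there are $\eps>0$ and $b>1$ with $w_i\ge b$ on $(0,\eps]$ for all large $i$. Lemma~\ref{lem:resolution}(a) then gives $\EE\mu^{(i)}(\BB_r)\ge1-C/\log r$ for $r\ge2$ and $i$ large. Conditioning on a larger ball only increases this mass, so
$$\EE\mu_{r'}(\BB_r)\ge1-C/\log r\qquad\text{for }r'>r.$$
On the event $\int e^{X-U}=\infty$ we have $\mu_{r'}(\BB_r)\to0$ as $r'\to\infty$. This event therefore has probability at most $C/\log r$ for every $r$, and so it is null. The same tail bound lets us remove the conditioning. Thus two posterior samples $(h^1,h^2)$ of the error converge in law, after rescaling, to $(x^1,x^2)$. This proves the first claim of (a). The truth and the posterior samples are exchangeable, so $(h^2)^{-1}h^1$ has the law of $h^1$. In the limit this gives (c).

For the second claim of (a), let $f_i(x)=\operatorname{Re}\chi_{\rho_i}(\exp(x/s_i))/d_{\rho_i}$. These functions are bounded by $1$ and uniformly Lipschitz, so every subsequence has a locally uniformly convergent subsequence. Its limit $f$ satisfies $f(0)=1$ and $\nabla^2f=-\omega^2f$ in the sense of distributions. The spherical average of $f$ is a smooth radial solution of the same equation with value $1$ at the origin, so it equals $j(\omega|x|)$. The law of $\zeta_w$ is invariant under $O(D)$. Hence $a_{\rho_i}(\gamma_i)\to\EE f(\zeta_w)=a_w(\omega)$, whichever subsequence was taken.

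In (b), continuity is clear. By Weyl's law, every $\omega$ is a limit of ratios $\omega_{\rho_i}/s_i$. So (a) shows that $a_w\ge0$ and, by monotonicity, that $a_w(\omega)$ is nondecreasing in $w$. For $s\ge1$, the function $w(s\,\cdot)$ is at most $w$, and it corresponds to $U(\cdot/s)$. Therefore $\zeta_{w(s\,\cdot)}$ has the law of $s\zeta_w$, and $a_w(s\omega)=a_{w(s\,\cdot)}(\omega)\le a_w(\omega)$.
\end{proof}

We can now prove the identity of Section~\ref{sec:intuition}. We write it in terms of the level sets of $w$.

\begin{lemma}[Dilation identity]\label{lem:dilation}
Let $\omega_y=\sup\{\omega:w(\omega)>y\}$. Then
$$\int_0^{w(0+)}\big(1-a_w(\omega_y)\big)\dee y=1.$$
\end{lemma}

\begin{proof}
We have $U(x)=2D\int_0^{w(0+)}\int_0^{\omega_y|x|}(1-j(r))\frac{\mathrm{d}r}r\dee y$, and so
\begin{equation}\label{eq:radial}
x\cdot\nabla U(x)=2D\int_0^{w(0+)}\big(1-j(\omega_y|x|)\big)\dee y .
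\end{equation}
Since $U$ is smooth and radial, it follows that $|\nabla U(x)|\le C/(1+|x|)$.

Let $q$ be a smooth vector field supported inside $\BB_r$. Write $\langle\cdot\rangle_r$ for the average over independent samples $x^1,x^2$ from $\mu_r$. The divergence theorem gives
$$\big\langle\dv q(x^1)+q(x^1)\cdot\nabla X(x^1)-q(x^1)\cdot\nabla U(x^1)\big\rangle_r=0 .$$
We have $\EE[\nabla X(x)X(y)]=\nabla U(x)-\nabla U(x-y)$, and $\nabla U$ is odd. Gaussian integration by parts, followed by an exchange of $x^1$ and $x^2$, gives
$$\EE\big\langle q(x^1)\cdot\nabla X(x^1)\big\rangle_r=\EE\big\langle q(x^1)\cdot\nabla U(x^1-x^2)\big\rangle_r=\tfrac12\EE\big\langle(q(x^1)-q(x^2))\cdot\nabla U(x^1-x^2)\big\rangle_r .$$
After this substitution all integrands are bounded, so we may let $r\to\infty$.

Now take $q(x)=x\,\vartheta(x/s)$, where $\vartheta$ is a smooth cutoff equal to $1$ near the origin, and let $s\to\infty$. These fields are uniformly Lipschitz and vanish at $0$. The bound on $\nabla U$ therefore justifies dominated convergence, and we obtain
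$$D+\tfrac12\EE\big[(x^1-x^2)\cdot\nabla U(x^1-x^2)\big]-\EE\big[x^1\cdot\nabla U(x^1)\big]=0 .$$
By Lemma~\ref{lem:limit}(c), this says that $\EE[\zeta_w\cdot\nabla U(\zeta_w)]=2D$. Substituting \eqref{eq:radial} proves the lemma.
\end{proof}

\subsection{Motion of the front}

Assume that $\liminf N_\rho\lambda_\rho^2>4$. By monotonicity and induction, the sequence \eqref{eq:se} is nondecreasing in $t$. There are $\kappa>2$ and $\omega_0$, independent of $\Omega$ and $\ell$, such that
\begin{equation}\label{eq:super}
\gamma^{t+1}_\rho\ge\gamma[\kappa\one_{[\omega_0,\Omega]}]_\rho\;a_\rho(\gamma^t)\qquad\text{for all }\rho .
\end{equation}
Fix $\kappa'\in(2,\kappa)$ and $\theta\in(1/\kappa,1/\kappa')$. Define the shape and the position of the front by
$$\alpha_t(\omega)=\min\{a_\rho(\gamma^t):\omega_\rho\le\omega\},\qquad\sigma_t=\sup\{\omega:\alpha_t(\omega)\ge\theta\}.$$
The minimum includes the trivial representation, for which $a_\rho=1$. The function $\alpha_t(\omega)$ is nonincreasing in $\omega$ and nondecreasing in $t$.

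\begin{proposition}\label{prop:front}
There are constants $R$, $\sigma_*$ and $T_*$, independent of $\Omega$ and $\ell$, such that $\sigma_*\le\sigma_t\le\Omega/R$ implies $\sigma_{t+T_*}>2\sigma_t$.
\end{proposition}

\begin{proof}
Fix $R>2$, and suppose that no $\sigma_*$ and $T_*$ work. We will deduce an upper bound on $R$.

\emph{A stalled front.} For each $i$ there is a run of \eqref{eq:se}, with its own $\Omega$ and $\ell$, and a time $t$ such that $s_i:=\sigma_t\in[i,\Omega/R]$ and $\sigma_{t+i}\le2s_i$. At all times $t'\in[t,t+i]$, the function $\alpha_{t'}(s_i\,\cdot)$ is at least $\theta$ on $(0,1)$ and less than $\theta$ on $(2,\infty)$. Its integral over $(0,R)$ is nondecreasing in $t'$ and lies in $[0,R]$. So there are two consecutive times whose rescaled shapes $\alpha_i^-\le\alpha_i^+$ satisfy $\int_0^R(\alpha_i^+-\alpha_i^-)\le R/i$. By Helly's theorem, along a subsequence both converge almost everywhere on $(0,R)$ to one nonincreasing function $\alpha$.

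Let $\gamma_i^+$ be the state at the later of the two times. By \eqref{eq:super},
\begin{equation}\label{eq:dominate}
\gamma_i^+\ge\gamma\big[\kappa\,\alpha_i^-(\cdot/s_i)\one_{[\omega_0,Rs_i]}\big].
\end{equation}
Since $\kappa\theta>1$, Lemma~\ref{lem:resolution}(a) with $\sigma=s_i/2$ shows that the variables $s_i|\Delta_{\gamma_i^+}|$ are tight. By \eqref{eq:quad},
$$1-\alpha_i^+(\omega)\le\EE\min\{2,\ \omega^2s_i^2|\Delta_{\gamma_i^+}|^2\},$$
which tends to zero with $\omega$, uniformly in $i$. Thus $\alpha(0+)=1$.

\emph{The dilation identity makes the front wide.} Apply Lemma~\ref{lem:limit} with $w_i=\kappa'\alpha_i^-\one_{(0,R)}$ and $w=\kappa'\alpha\one_{(0,R)}$. By \eqref{eq:dominate}, the channels in that lemma satisfy $\gamma_i\le\gamma_i^+$. Given $\omega<R$, let $\rho_i$ attain the minimum that defines $\alpha_i^+(\omega)$. Along a further subsequence, $\omega_{\rho_i}/s_i\to\omega'\le\omega$, and
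$$\alpha_i^+(\omega)\ge a_{\rho_i}(\gamma_i)\to a_w(\omega')\ge a_w(\omega).$$
Hence $a_w\le\alpha=w/\kappa'$ almost everywhere on $(0,R)$.

Let $0<y<\kappa'$. If $\omega_y<R$, then $w\le y$ on $(\omega_y,R)$, so $a_w(\omega_y)\le y/\kappa'$ by continuity. Otherwise $a_w(\omega_y)=a_w(R)$. In both cases $a_w(\omega_y)\le y/\kappa'+a_w(R)$. Lemma~\ref{lem:dilation} now gives $1\ge\kappa'(\frac12-a_w(R))$, that is,
\begin{equation}\label{eq:wide}
a_w(R)\ge\frac12-\frac1{\kappa'}>0 .
\end{equation}

\emph{The front cannot be wide.} We have $\gamma_i\le\gamma[\kappa'\one_{[1,2s_i]}+\kappa'\theta\one_{(2s_i,Rs_i]}]$ and $\kappa'\theta<1$. Lemma~\ref{lem:resolution}(b) and Fatou's lemma give $\EE\log_+\frac1{2|\zeta_w|}\le C$, where $C$ does not depend on $R$. Since $a_w$ is nonincreasing,
$$a_w(R)\log\frac R2\le\int_2^Ra_w(\omega)\frac{\mathrm{d}\omega}\omega=\EE\int_{2|\zeta_w|}^{R|\zeta_w|}j(r)\frac{\mathrm{d}r}r\le\EE\log_+\frac1{2|\zeta_w|}+C\le C'.$$
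The constant $C'$ depends only on $G$, $\kappa'$ and $\theta$. For large $R$ this contradicts \eqref{eq:wide}.
\end{proof}

\begin{proposition}\label{prop:se}
There are constants $\ell$ and $C$ such that $\EE\log_+(\Omega|\Delta_{\gamma^T}|)\le C$ for all $\Omega\ge2$ and all $T\ge C\log\Omega$.
\end{proposition}

\begin{proof}
Since $\phi_0$ is faithful, $\Delta_{\gamma^0}\to\id$ in probability as $\ell\to\infty$. By \eqref{eq:quad} we may choose $\ell$ so that $\sigma_0\ge\max(\sigma_*,1)$. By Proposition~\ref{prop:front}, we then have $\sigma_t>\Omega/R$ at time $t=T_*\lceil\log_2\Omega\rceil$. So \eqref{eq:super} gives $\gamma^T\ge\gamma[\kappa\theta\one_{[\omega_0,\Omega/R]}]$ for every $T>t$. If $\Omega\ge R$, apply Lemma~\ref{lem:resolution}(a). If $\Omega<R$, the claim holds because $|\Delta|\le1$.
\end{proof}

\section{Correctness of state evolution}\label{sec:correct}

It remains to show that Algorithm~\ref{alg} follows \eqref{eq:se}. In this section $\Omega$ and $T$ are fixed, and $o(\sqrt n)$ denotes a matrix whose Frobenius norm is $o(\sqrt n)$ in probability. The first step of the algorithm turns the seed into Gaussian side information. We prove this in Appendix~\ref{app:seed}.

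\begin{lemma}\label{lem:seed}
On an enlarged probability space there are a random $h\in G$ and a standard Gaussian matrix $\Xi$, with $\Xi$ independent of $((g_u),W)$, such that
$$Y=(\sqrt\tau\,\Phi_0+\Xi)\,\phi_0(h)+o(\sqrt n).$$
\end{lemma}

For the iteration we use the theorem of Gerbelot and Berthier on symmetric, matrix-valued, non-separable AMP \cite[Section 3.2 and Appendix B]{GB23}, which extends \cite{BM11,BMN20}. We need only the case where the nonlinearity acts on $m$ rows at a time. Below, $z$ is an independent standard Gaussian $m\times m$ matrix.

\begin{theorem}[\cite{GB23}]\label{thm:gb}
Let $W$ be a GOE matrix of size $nm$, and let $\xi_1,\dots,\xi_n$ be i.i.d.\ copies of a variable $\xi$, independent of $W$. Let $f_t(H,\xi)\in\RR^{m\times m}$ be bounded, with bounded first and second derivatives in $H\in\RR^{m\times m}$. Set $\Sigma_0=0$ and
$$\Sigma_{t+1}=\EE[f_t^\top f_t],\qquad(b_t)_{kl}=\sum_i\EE\,\frac{\partial(f_t)_{ik}}{\partial H_{il}},$$
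with both expectations evaluated at $(z\Sigma_t^{1/2},\xi)$. Starting from $H^0=\tilde F^{-1}=0$, define
$$\tilde F_u^t=f_t(H_u^t,\xi_u),\qquad H^{t+1}=n^{-1/2}W\tilde F^t-\tilde F^{t-1}b_t^\top .$$
Then $\frac1n\sum_u\psi(H^t_u,\xi_u)\to\EE\psi(z\Sigma_t^{1/2},\xi)$ in probability, for each fixed $t$ and each bounded $\psi$ that is uniformly Lipschitz in $H$.
\end{theorem}

To obtain this form from \cite{GB23}, condition on the $\xi_u$; the limits required there exist by the law of large numbers. That paper uses the empirical average of the derivatives in place of $b_t$. This average converges to $b_t$, so the replacement changes each iterate by $o(\sqrt n)$.

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
The derivatives of $\cF$ are cumulants of bounded variables, so they are bounded. Also $\|A\|=O(1)$ with probability tending to one. Hence a perturbation of size $o(\sqrt n)$ remains of that size for $T$ steps.

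The iteration is equivariant. Replacing $Y$ by $Y\phi_0(h)$ multiplies each $B^t$ and $F^t$ on the right by $\phi(h)$, and translates each output distribution on the right by $h$. This does not change the loss. By Lemma~\ref{lem:seed}, we may therefore assume that $Y=\sqrt\tau\,\Phi_0+\Xi$.

Put $Q_{-1}=0$, and apply Theorem~\ref{thm:gb} with $\xi_u=(g_u,Y_u)$ and
$$f_t(H,(g,Y))=\cF\big(L\phi(g)Q_{t-1}+H,\,Y\big).$$
We claim that $\Sigma_t=Q_{t-1}$, which holds at $t=0$. Assume it at time $t$, and let $B=L\phi(g)Q_{t-1}+zQ_{t-1}^{1/2}$. The pair $(B,Y)$ is a Gaussian experiment whose inner products are given by
$$\Tr(L^2Q_{t-1}\phi)+\tau\Tr\phi_0=K_{\gamma^t}.$$
It is thus equivalent to the channel $\gamma^t$, and its posterior is $p_{B,Y}$. So $f_t$ is the conditional mean of $\phi(g)$, and
$$\Sigma_{t+1}=\EE[f_t^\top f_t]=\EE[\phi(g)^\top f_t]=Q_t .$$
This proves the claim. Differentiating $\cF$ gives $b_t=\EE[L-f_t^\top Lf_t]=L(I-Q_t)$, which is the coefficient in Algorithm~\ref{alg}.

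Theorem~\ref{thm:gb} gives $\Phi^\top\tilde F^t/n\to Q_t$. Since $AF^t=\Phi L(\Phi^\top F^t/n)+n^{-1/2}WF^t$, induction on $t$ yields
$$B^t=\Phi LQ_{t-1}+H^t+o(\sqrt n),\qquad F^t=\tilde F^t+o(\sqrt n).$$
Finally, $\int\log_+(\Omega\dist(g',g))\dee p_{B,Y}(g')$ is bounded and uniformly Lipschitz in $(B,Y)$. Using it as the test function, we get
$$\limsup_{n\to\infty}\EE\loss_\Omega(\hat g,g)\le\EE\log_+(\Omega|\Delta_{\gamma^T}|).$$
Proposition~\ref{prop:se} completes the proof.
\end{proof}

\section{Statistical-to-computational gaps}\label{sec:gaps}

\subsection{The Shannon limit}

Suppose that we may choose the spectrum, and that we pay for its total power $\mathcal E=\sum_\rho d_\rho^2\lambda_\rho^2$. The following rate--distortion bound applies to every spectrum and every estimator.

\begin{proposition}
If $n\ge2$, $\Omega\ge1$ and $\EE\loss_\Omega(\hat g,g)\le C_0$, then $\mathcal E\ge4D\log\Omega-C$, where $C$ depends only on $G$ and $C_0$.
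\end{proposition}

\begin{proof}
Letting the bandwidth tend to infinity in \eqref{eq:tangentn} shows that the mutual information $I(g;\hat g)$ is at most $(n-1)\mathcal E/4$. Restricting $h$ in the loss to a $1/\Omega$-net, of size $O(\Omega^D)$, increases the loss by at most $\log2$. Also $\int\exp(-(D+1)\log_+(\Omega|g|))\dee g\le C\Omega^{-D}$. Hence, for an independent copy $g'$ of $g$,
$$\EE\exp\big(-(D+1)n\loss_\Omega(\hat g,g')\big)\le C^n\Omega^{-D(n-1)}.$$
The Donsker--Varadhan inequality gives $I(g;\hat g)\ge(n-1)D\log\Omega-Cn$, and the claim follows.
\end{proof}

If $N_\rho\lambda_\rho^2\to c$, the frequencies used by Algorithm~\ref{alg} have total power $(c+o(1))D\log\Omega$ as $\Omega\to\infty$, including the seed. Theorem~\ref{thm:amp} allows any $c>4$. Thus, to leading order, AMP with this spectrum needs no more power than exhaustive search with the best possible spectrum.

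\subsection{A group with separated scales}

The front moves because nearby scales of a Lie group overlap. The $p$-adic integers $\ZZ_p$ show what can happen otherwise. Give each of the $(p-1)p^{k-1}$ characters of order $p^k$ the strength
$$\lambda^2=\frac{c\log p}{(p-1)p^{k-1}} .$$
As before, the first $N=p^k$ Fourier coefficients have total power $c\log N$.

The statistical threshold is again $c=4$. To see this, take $D=1$, let $|g|$ be the $p$-adic absolute value, and let $\omega_\chi$ be the order of $\chi$. Define $\gamma[w]_\chi=2w(p^k)\log p/((p-1)p^{k-1})$ for $\chi$ of order $p^k$. The average of the characters of order $p^k$ equals $1$ if $|g|\le p^{-k}$, equals $-1/(p-1)$ if $|g|=p^{-k+1}$, and vanishes otherwise. So Lemma~\ref{lem:kernel}(a) holds. That estimate and the volumes of balls are the only geometric facts used in the rest of Section~\ref{sec:scalar} and in Section~\ref{sec:stat}.

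Now make the characters of order at most $p^k$ infinitely strong, by revealing each $g_u$ modulo $p^k$. Every nontrivial character of the subgroup $p^k\ZZ_p\cong\ZZ_p$ has $p^k$ extensions to $\ZZ_p$, and their values of $\lambda^2$ add. What remains is an exact copy of the original problem, in which every $\lambda^2$ is at most $c\log p/(p-1)$. For $p\ge11$ the interval $4<c<(p-1)/\log p$ is nonempty. In that interval exact recovery is possible, yet after any such seed all remaining frequencies have $\lambda<1$. The zero state of the remaining problem is then stable under state evolution \cite{PWBM18}, and the low-degree bound for detection in \cite{KBK24} applies to each finite truncation. So we expect Theorem~\ref{thm:amp} to have no analogue for these groups.

\subsection{Open questions}

We have not treated $c=4$, where lower-order terms in the spectrum may matter. We do not know whether the first frequency needs to be strengthened at all for the exact spectrum $\lambda_k^2=\kappa/k$ on $U(1)$ with $\kappa>2$. Finally, Proposition~\ref{prop:se} suggests that $O(\log n)$ iterations reach resolution $1/\mathrm{poly}(n)$. Proving this would require a state evolution theorem in which both the number of frequencies and the number of iterations grow with $n$.

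\appendix

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

By the Peter--Weyl theorem, $\sum_{\omega_\rho\le\omega}d_\rho\chi_\rho$ is the convolution kernel of a spectral projector of the Laplacian. The pointwise Weyl law states that, uniformly in $g\in G$ and $\omega\ge1$,
\begin{equation}\label{eq:weyl}
\sum_{\omega_\rho\le\omega}d_\rho\chi_\rho(g)=\beta D\int_0^\omega j(r|g|)\,r^{D-1}\dee r+O(\omega^{D-1}).
\end{equation}
This is \cite[Theorem 4.4]{Hor68}. See \cite[Section 1.2 and Proposition 6]{CH15} for the main term in terms of geodesic distance near the identity. Away from the identity, both the sum and the main term are $O(\omega^{D-1})$. For $D=1$, \eqref{eq:weyl} is the elementary estimate for the Dirichlet kernel.

We have $K_{\gamma[w]}=\frac2\beta\sum_\rho w(\omega_\rho)\omega_\rho^{-D}d_\rho\chi_\rho$. On an interval $[r,2r)$, the weight $w(\omega)\omega^{-D}$ has supremum and variation $O(\|w\|r^{-D})$. By partial summation, the remainder in \eqref{eq:weyl} contributes $O(\|w\|/r)$ on this interval. If $w$ vanishes below $s\ge1$, summing over dyadic intervals gives
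\begin{equation}\label{eq:tail}
K_{\gamma[w]}(g)=2D\int_1^\infty w(\omega)j(\omega|g|)\frac{\mathrm{d}\omega}\omega+O(\|w\|/s).
\end{equation}

For (a), take $s=1$. Replacing $j$ by $1$ on $\omega\le1/|g|$ costs $O(\|w\|)$, because $1-j(r)\le r^2/2$. The range $\omega>1/|g|$ contributes $O(\|w\|)$ by partial integration, because $j(r)/r$ has bounded integrals over subintervals of $[1,\infty)$.

Part (b) follows from \eqref{eq:quad} and the bound $\sum_{0<\omega_\rho\le\sigma}d_\rho^2\omega_\rho^{2-D}\le C\sigma^2$, which is a consequence of \eqref{eq:weyl} at $g=\id$.

For (c), split $w$ at $s=|g|^{-2/3}$. The part below $s$ contributes $O(\|w\|s^2|g|^2)$ both to $V_{\gamma[w]}(g)$ and to the integral. For the part above $s$, apply \eqref{eq:tail} at $g$ and at the identity. Both errors are $O(\|w\|\,|g|^{2/3})$. \qed

\section{Proof of Lemma~\ref{lem:seed}}\label{app:seed}

Since $\Phi_0^\top\Phi_0=nI$, the matrix $A_0$ is a normalized GOE matrix plus $m_0$ orthogonal spikes of strength $\ell>1$. Put $J=\Phi_0^\top\Psi/n$. The standard description of outlier eigenvectors gives
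$$J^\top J\to(1-\ell^{-2})I\qquad\text{in probability};$$
see \cite{BGN11}, and \cite[Section 6]{MV21} for equal spikes. Let $O$ be the orthogonal polar factor of $J$.

Given $(g_u)$, the law of $\Psi$ is invariant under orthogonal maps that fix the columns of $\Phi_0$. So we may write
$$\Psi=\Phi_0J+\sqrt n\,HO\,(I-J^\top J)^{1/2},$$
where, given $(g_u)$ and $J$, the matrix $H$ is a uniform orthonormal $m_0$-frame perpendicular to the columns of $\Phi_0$. We can realize $H$ by projecting and orthonormalizing a standard Gaussian matrix $\Xi$ that is independent of $((g_u),J,W)$. Then $\sqrt{nm_0}\,H=\Xi+o(\sqrt n)$. With $Y^*=\sqrt\tau\,\Phi_0+\Xi$, this gives
$$\ell\sqrt{m_0}\,\Psi=Y^*O+o(\sqrt n),\qquad Y=Y^*O\hat O^\top+o(\sqrt n).$$

It remains to show that $O\hat O^\top$ is close to $\phi_0(G)$. The function $\cL$ is Lipschitz, the blocks $Y_u^*$ are i.i.d., and $O(m_0)$ is compact. Hence, uniformly in $O'\in O(m_0)$ and in probability,
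$$\frac1n\sum_u\cL(Y^*_uO')\to\Gamma(O'):=\EE\cL(Y_1^*O').$$
Up to an additive constant, $\cL$ is the log-density of $Y_1^*$ with respect to standard Gaussian measure. So $\Gamma(I)-\Gamma(O')$ is the Kullback--Leibler divergence between the laws of $Y_1^*$ and $Y_1^*O'^\top$. Convolution with a Gaussian is injective. The divergence therefore vanishes exactly when $\phi_0(g)O'^\top$ and $\phi_0(g)$ have the same law, that is, when $O'\in\phi_0(G)$.

By the choice of $\hat O$, we have $\Gamma(O\hat O^\top)\to\Gamma(I)$ in probability. Continuity and compactness then give $O\hat O^\top=\phi_0(h)+o(1)$ for a random $h\in G$. \qed

\end{document}
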